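\documentclass{article}
\usepackage{fullpage,times,parskip}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ot}{\leftarrow}
\newcommand{\err}{\mathrm{err}}
\newcommand{\knn}{\kappa^{\textup{NN}}}
\newcommand{\kadv}{\kappa^{\textup{adv}}}
\newcommand{\opnorm}[1]{\|#1\|_{\textup{op}}}
\newcommand{\fronorm}[1]{\|#1\|_{\textup{fro}}}

\title{Short Proofs of the All-Layer Margin Bounds\\ via Worst-Case Representatives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

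\begin{abstract}
Wei and Ma bounded the test error of a deep classifier in terms of its all-layer margin, and deduced a bound for smooth neural nets in terms of Jacobian and hidden layer norms on the training data. Their proof uses local Rademacher complexity, chaining, and a long Lipschitz analysis of a product of soft indicators. We give short, elementary proofs of both theorems. The statistical step is a union bound over the \emph{worst} classifier in each cell of a cover. The analytic step is a single induction over the layers, which uses only the Jacobians of the unperturbed network. The argument applies equally to adversarially robust error. It also removes a factor of $q\log^2 n$ from the bounds, where $n$ is the sample size and $q$ is the order of the moment in the bound.
\end{abstract}

\section{Introduction}

The all-layer margin $m_F(x,y)$ of \citet{wei2019improved} measures how much the layers of a classifier $F$ must be jointly perturbed before it misclassifies $(x,y)$. Wei and Ma proved that if $F$ fits $n$ training examples, then for every positive integer $q$,
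\begin{align}\label{eq:intro}
\textup{Test error}\lesssim \left(\frac{(\textup{total complexity of the layers})\cdot\|1/m_F\|_{L_q(P_n)}}{\sqrt n}\right)^{\frac{2q}{q+2}} q\log^2 n+\textup{low order terms}.
\end{align}
Their main theorem for neural nets replaces $1/m_F$ by explicit expressions in the output margin, the hidden layer norms and the interlayer Jacobian norms. Neither bound contains a product of weight norms.

The original proof has two difficult parts. The statistical part composes the margin with a smooth surrogate loss and runs the localization argument of \citet{srebro2010optimistic}, which relies on Dudley's entropy integral and a theorem of \citet{bousquet2002concentration}. The analytic part lower bounds $m_F$ by following every Jacobian as the network is perturbed, using the Lipschitz augmentation of \citet{wei2019data}. This paper replaces both parts by direct arguments, and assumes no result from these works.

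1. In Section~\ref{sec:warmup} we prove~\eqref{eq:intro} by a union bound. We cover the class by small cells and select from each cell a classifier of nearly maximal test error. This selection depends on the distribution but not on the sample, so Occam's razor applies to it. The representative of the cell containing $F$ is at least as bad as $F$ on test data, up to $1/n$. On training data it can err only where $m_F$ is small.

2. In Section~\ref{sec:nn} we prove the neural net theorem in the same way. The main additional step is to show that a nearby network classifies a training example correctly. We prove by induction that each hidden layer moves by at most twice its first order estimate.

3. In Section~\ref{sec:adv} we obtain the robust version by changing what counts as an error.

Each bound holds with explicit constants, for all $q$ at once, and without the factor $q\log^2 n$.

\subsection{Additional Related Work}

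The all-layer margin, the quantities $\knn_{(i)}$ and the form of all the bounds below are due to \citet{wei2019improved}; see also the exposition of \citet{ma2022notes}. So is the observation that a change of layers can be simulated by perturbations. We reprove the special case that we need in Claim~\ref{claim:simulate}.

Our probabilistic tool is the classical Occam bound \citep{blumer1987occam}, and our choice of representatives is a close relative of bracketing. Margin bounds based on a sup-norm cover at one scale go back to \citet{bartlett1998sample} and \citet{shawe1998structural}. The closest such result is the relative deviation bound of \citet{cortes2020relative}, which could also replace the localization step of Wei and Ma. It is proved by symmetrization and allows covers that depend on the sample. The covers here are fixed in advance, so a few lines suffice. \citet{li2026pointwise} give an additive one-scale bound and note that it yields the rate $n^{-1/4}$ when the entropy grows as $\epsilon^{-2}$. We avoid this loss by comparing test and training error multiplicatively.

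\citet{arora2018stronger} apply a union bound to compressed networks, and their guarantee is for the compressed network. \citet{suzuki2019compression} and \citet{gronlund2021compression} transfer guarantees of this kind to the original network. An induction over layers for weight perturbations appears in \citet{neyshabur2018pac}, where it produces a product of spectral norms. \citet{arora2018stronger} use Jacobians instead, and control the linearization error through a separate smoothness condition. \citet{nagarajan2019deterministic} and \citet{wei2019data} bound the perturbations of the Jacobians themselves.

\subsection{Notation}

Let $P$ be a distribution on examples $(x,y)$ with labels in $[l]$, $l\ge2$, and let $P_n$ be the empirical distribution of $n$ independent draws. Write $\|g\|_{L_q(P_n)}\triangleq(\E_{P_n}|g|^q)^{1/q}$. The output margin of $v\in\R^l$ is $\gamma(v,y)\triangleq\max\{0,v_y-\max_{y'\ne y}v_{y'}\}$. We say that $F$ \emph{errs} on $(x,y)$ if $\gamma(F(x),y)=0$, so ties count against the classifier. The probabilities of this event under $P$ and $P_n$ are $\err_P(F)$ and $\err_{P_n}(F)$. As usual, error events are assumed measurable.

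For a possibly nonlinear map $f$ between normed spaces, $\opnorm{f}$ is the least $c$ such that $\|f(h)\|\le c\|h\|$ for all $h$, and is $\infty$ if there is none. Unless stated otherwise, a ball is a closed ball in this norm, and $\cN(\epsilon,\cF)$ is the number of balls of radius $\epsilon$ needed to cover $\cF$. For a matrix, $\fronorm{\cdot}$ and $\|\cdot\|_{1,1}$ are the entrywise $\ell_2$ and $\ell_1$ norms. Logarithms are natural unless a base is shown. A ratio with denominator $0$ is read as $\infty$. A bound with an infinite moment is vacuous, so the proofs assume that the moments are finite.

\section{Warmup: The All-Layer Margin Bound by a Union Bound}\label{sec:warmup}

Let $\cF\triangleq\{f_k\circ\cdots\circ f_1:f_i\in\cF_i\}$, where the layers map between normed spaces and the last maps into $\R^l$. We identify a classifier with its sequence of layers. Given perturbations $\nu=(\nu_1,\dots,\nu_k)$, set
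\begin{align}\label{eq:perturbed}
h_0=x,\qquad h_i=f_i(h_{i-1})+\nu_i\|h_{i-1}\|,\qquad F(x,\nu)\triangleq h_k.
\end{align}
The all-layer margin is
\begin{align}\label{eq:margin}
m_F(x,y)\triangleq\inf\Big\{\big(\textstyle\sum_i\|\nu_i\|^2\big)^{1/2}:\gamma(F(x,\nu),y)=0\Big\}.
\end{align}

\begin{theorem}\label{thm:margin}
Suppose that $\log\cN(\epsilon,\cF_i)\le C_i^2/\epsilon^2$ for all $i$ and $\epsilon>0$, and let $C\triangleq\sum_iC_i$. With probability at least $1-\delta$, for every $F\in\cF$ with training error $0$ and every real $q>0$,
\[
\err_P(F)\le22\left(\frac{C\,\|1/m_F\|_{L_q(P_n)}}{\sqrt n}\right)^{\frac{2q}{q+2}}+\frac{2\log(1/\delta)+5}{n}.
\]
\end{theorem}

Taking $q=2$ gives Theorem~2.3 of \citet{wei2019improved}.\footnote{It is numbered 2.1 in some versions of their paper. The proofs in this section do not depend on how ties are treated, as long as the same rule defines both the error and the margin.} Their Theorem~A.2 allows a weighted $\ell_p$ norm in~\eqref{eq:margin}. This changes only the radii in the proof, which we give in Appendix~\ref{app:general}.

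The following lemma is the only place where we use the randomness of the sample.

\begin{lemma}[Worst-case representatives]\label{lem:rep}
Fix a countable indexed family of nonempty sets $Q$ of classifiers, called cells, with costs $L(Q)$ satisfying $\sum_Qe^{-L(Q)}\le1$. There are classifiers $G_Q\in Q$ such that with probability at least $1-\delta$, for every cell $Q$ and every $F\in Q$,
\[
\err_P(F)\le\frac32\,\err_{P_n}(G_Q)+\frac{2L(Q)+2\log(1/\delta)+1}{n}.
\]
\end{lemma}

\begin{proof}
Choose $G_Q\in Q$ with $\err_P(G_Q)\ge\sup_{F\in Q}\err_P(F)-1/n$. This choice does not involve the sample. So the number $X$ of training errors of $G_Q$ is binomial with parameters $n$ and $\mu\triangleq\err_P(G_Q)$, and
\[
\E[2^{-X}]=(1-\mu/2)^n\le e^{-n\mu/2}.
\]
By Markov's inequality, $2^{-X}\le e^{-n\mu/2}e^{L(Q)}/\delta$ except with probability at most $\delta e^{-L(Q)}$. Taking logarithms gives $n\mu\le(2\log2)X+2L(Q)+2\log(1/\delta)$. Now use $2\log2<3/2$ and take a union bound over the cells.
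\end{proof}

We know nothing about $G_Q$ except that it is close to $F$. This is enough to locate its training errors.

\begin{claim}\label{claim:simulate}
Suppose that $G=g_k\circ\cdots\circ g_1$ and $\opnorm{g_i-f_i}\le\epsilon_i<\infty$ for all $i$. Then for each $x$ there is $\nu$ with $\|\nu_i\|\le\epsilon_i$ and $F(x,\nu)=G(x)$. In particular, if $G$ errs on $(x,y)$, then $m_F(x,y)\le(\sum_i\epsilon_i^2)^{1/2}$.
\end{claim}

\begin{proof}
Let $h_0,\dots,h_k$ be the layer outputs of $G$ on $x$. Take $\nu_i=(g_i-f_i)(h_{i-1})/\|h_{i-1}\|$ if $h_{i-1}\ne0$. Otherwise take $\nu_i=0$, noting that $g_i(0)=f_i(0)$. Then the $h_i$ satisfy~\eqref{eq:perturbed}.
\end{proof}

Smaller cells give fewer training errors but cost more. We balance the two using the following computation, valid for $R\ge0$ and $T>0$:
\begin{align}\label{eq:balance}
\text{if }\ u=(R/\sqrt n)^{\frac{2q}{q+2}}\ \text{ and }\ T\ge nu,\quad\text{then }\ (R/\sqrt T)^q\le u.
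\end{align}

\begin{proof}[Proof of Theorem~\ref{thm:margin}]
For each integer $N\ge1$, cover $\cF_i$ by at most $e^{NC_i/C}$ balls of radius $\epsilon_i=\sqrt{C_iC/N}$. (If $C_i=0$, then $\cF_i$ is a single function, and one ball of radius $0$ suffices.) Choosing one ball per layer defines a cell in $\cF$. There are at most $e^N$ nonempty cells at level $N$, and $(\sum_i\epsilon_i^2)^{1/2}=C/\sqrt N$. Give these cells cost $2N$. Since $\sum_{N\ge1}e^Ne^{-2N}<1$, Lemma~\ref{lem:rep} applies to all levels together. We work on its event.

Given $F$ and $q$, let $R=2C\|1/m_F\|_{L_q(P_n)}$ and define $u$ by~\eqref{eq:balance}. Let $Q$ be a cell containing $F$ at level $N=\lfloor nu\rfloor+1$. The $i$-th layers of $F$ and $G_Q$ are within $2\epsilon_i$ of each other, so Claim~\ref{claim:simulate} and Markov's inequality give
\[
\err_{P_n}(G_Q)\le P_n\big(m_F\le2C/\sqrt N\big)\le(R/\sqrt N)^q\le u.
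\]
Since $L(Q)\le2nu+2$, we obtain $\err_P(F)\le\frac{11}{2}u+(2\log(1/\delta)+5)/n$. The theorem follows because $2^{2q/(q+2)}\le4$.
\end{proof}

\section{Generalization for Smooth Neural Networks}\label{sec:nn}

Consider networks $F(x)=W_{(r)}\phi(\cdots\phi(W_{(1)}x)\cdots)$ of a fixed architecture with all dimensions at most $d$, so that $d\ge l\ge2$. All vector norms are now Euclidean. The activation $\phi$ has a $\kappa'_\phi$-Lipschitz derivative, so
\begin{align}\label{eq:taylor}
\|\phi(h+z)-\phi(h)-D\phi(h)z\|\le\tfrac12\kappa'_\phi\|z\|^2.
\end{align}
As in \citet{wei2019improved}, the network has $k=2r-1$ layers, with $f_{2i-1}=W_{(i)}$ and $f_{2i}=\phi$. For an example $(x,y)$, let $h_0=x$ and $h_j=f_j(h_{j-1})$, and define
\[
s_{(i)}\triangleq\|h_{2i}\|,\qquad J_{j\ot t}\triangleq Df_j(h_{j-1})\cdots Df_t(h_{t-1}),\qquad\kappa_{j\ot t}\triangleq\opnorm{J_{j\ot t}},\qquad\gamma\triangleq\gamma(F(x),y),
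\]
where $J_{j\ot j+1}$ is the identity. Wei and Ma measure the sensitivity of the prediction to the $i$-th matrix by
\begin{align}\label{eq:kappa}
\knn_{(i)}(x,y)\triangleq\frac{s_{(i-1)}\kappa_{k\ot2i}}{\gamma}+\sum_{j=i}^{r-1}\frac{s_{(i-1)}\kappa_{2j\ot2i}}{s_{(j)}}+\sum_{1\le t\le j\le k}\frac{\Gamma_i(j,t)}{\kappa_{j\ot t}}+\sum_{1\le t\le2i-1\le j\le k}\frac{\kappa_{j\ot2i}\,\kappa_{2i-2\ot t}}{\kappa_{j\ot t}},
\end{align}
where the last two sums run over $t$ and $j$, and
\[
\Gamma_i(j,t)\triangleq\kappa'_\phi\,s_{(i-1)}\sum_{\substack{\max\{2i,t\}\le m\le j\\ m\textup{ even}}}\kappa_{j\ot m+1}\,\kappa_{m-1\ot2i}\,\kappa_{m-1\ot t}.
\]
Fix reference matrices $A_{(i)},B_{(i)}$ and a number $\xi>0$. We measure the size of the weights by
\[
\rho_i(W)\triangleq\min\big\{\sqrt d\,\fronorm{W-A_{(i)}},\ \sqrt{\log d}\,\|W-B_{(i)}\|_{1,1}\big\},\qquad a_{(i)}\triangleq\rho_i(W_{(i)})+\xi.
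\]

\begin{theorem}\label{thm:nn}
With probability at least $1-\delta$, for every network $F$ with training error $0$ and every real $q\ge1$,
\[
\err_P(F)\le6\left(\frac{80\,S^{3/2}}{\sqrt n}\right)^{\frac{2q}{q+2}}+\zeta,\qquad\text{where}\quad S\triangleq\sum_{i=1}^r\|\knn_{(i)}\|_{L_q(P_n)}^{2/3}\,a_{(i)}^{2/3}
\]
and $\zeta\triangleq\big(2\sum_i\log_2(8a_{(i)}/\xi)+2\log(1/\delta)+1\big)/n$.
\end{theorem}

This implies Theorem~3.1 of \citet{wei2019improved}. The leading term is $O(S^{3q/(q+2)}n^{-q/(q+2)})$ with a constant independent of $q$. For their choice $\xi=\textup{poly}(n^{-1})$ we have $\zeta\lesssim(r\log n+\log(1/\delta)+\sum_i\log(a_{(i)}+1))/n$. Finally, their $a_{(i)}$ carries the factor $\sqrt{\log d}$ on both terms of the minimum, so ours is no larger, up to a constant when $d=2$.

To repeat the proof of Theorem~\ref{thm:margin}, we need a substitute for Claim~\ref{claim:simulate} and a cover of the weights. The next two lemmas provide them.

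\begin{lemma}\label{lem:stable}
Suppose that $F$ classifies $(x,y)$ correctly, and let $G$ be a network with weights $V_{(i)}$. If $\opnorm{V_{(i)}-W_{(i)}}\le\epsilon_i$ for positive numbers $\epsilon_i$ with $\sum_i\epsilon_i\knn_{(i)}(x,y)\le1/4$, then $G$ also classifies $(x,y)$ correctly.
\end{lemma}

\begin{proof}
Define the first order estimate of the displacement of layer $j$ by
\[
\Lambda_j\triangleq\sum_{i:\,2i-1\le j}\epsilon_i\,s_{(i-1)}\,\kappa_{j\ot2i}.
\]
The hypothesis, applied to the first two terms of~\eqref{eq:kappa}, gives
\begin{align}\label{eq:first}
\Lambda_k\le\gamma/4\qquad\text{and}\qquad\Lambda_{2j}\le s_{(j)}/4\quad(0\le j<r).
\end{align}
Applied to the third term, it gives $\sum_i\epsilon_i\Gamma_i(j,2t)\le\kappa_{j\ot2t}/4$ whenever $2\le2t\le j$. Expanding the square $\Lambda_{m-1}^2$ as a double sum over $i$ and $t$, we deduce
\begin{align}\label{eq:second}
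\kappa'_\phi\sum_{\substack{2\le m\le j\\ m\textup{ even}}}\kappa_{j\ot m+1}\Lambda_{m-1}^2=\sum_{t:\,2t\le j}\epsilon_t\,s_{(t-1)}\sum_i\epsilon_i\Gamma_i(j,2t)\le\Lambda_j/4.
\end{align}

Let $h_j+z_j$ be the output of layer $j$ of $G$ on $x$. We show by induction that $\|z_j\|\le2\Lambda_j$, starting from $z_0=0$. Put $v_m\triangleq z_m-J_{m\ot m}z_{m-1}$, so that by telescoping,
\[
z_j=\sum_{m=1}^jJ_{j\ot m+1}v_m.
\]
Assume the claim for all layers before $j$, and let $m\le j$. If $m=2i-1$, then $v_m=(V_{(i)}-W_{(i)})(h_{m-1}+z_{m-1})$, so~\eqref{eq:first} gives
\[
\|v_m\|\le\epsilon_i(s_{(i-1)}+2\Lambda_{2i-2})\le\tfrac32\epsilon_is_{(i-1)}.
\]
The odd terms therefore contribute at most $\frac32\Lambda_j$ to $\|z_j\|$. If $m$ is even, then $\|v_m\|\le2\kappa'_\phi\Lambda_{m-1}^2$ by~\eqref{eq:taylor}. By~\eqref{eq:second}, the even terms contribute at most $\frac12\Lambda_j$. This completes the induction.

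In particular, $\|G(x)-F(x)\|\le2\Lambda_k\le\gamma/2$. The gap between any two output coordinates thus changes by at most $\sqrt2\cdot\gamma/2<\gamma$.
\end{proof}

\begin{lemma}\label{lem:cover}
For all $b,N>0$, the set $\{W:\rho_i(W)\le b\}$ is covered by at most $2e^N$ balls of radius $5b/\sqrt N$.
\end{lemma}

This is a short counting argument, given in Appendix~\ref{app:cover}.

\begin{proof}[Proof of Theorem~\ref{thm:nn}]
For each $i$ and all integers $j,N\ge1$, take the cover of Lemma~\ref{lem:cover} with $b=2^j\xi$, and give each of its balls cost $j+2N$. For fixed $i$, the sum of $e^{-\textup{cost}}$ over all these balls is at most
\[
\sum_{j,N\ge1}2e^Ne^{-j-2N}=\frac{2}{(e-1)^2}<1.
\]
A cell is a choice of one ball per matrix, and its cost is the sum of their costs. Then $\sum_Qe^{-L(Q)}\le1$, and we work on the event of Lemma~\ref{lem:rep}.

Given $F$ and $q$, let $S_i$ be the $i$-th summand of $S$. We have $S>0$, since $\knn_{(r)}\ge s_{(r-1)}/\gamma>0$ on correctly classified examples. Let $R=80S^{3/2}$, define $u$ by~\eqref{eq:balance}, and set
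\[
j_i=\lfloor\log_2(2a_{(i)}/\xi)\rfloor,\qquad N_i=\lfloor nu\,S_i/S\rfloor+1.
\]
Then $j_i\ge1$ and $a_{(i)}\le2^{j_i}\xi\le2a_{(i)}$. Hence $F$ lies in a cell $Q$ with these indices, whose cost satisfies
\[
L(Q)\le2nu+\sum_i\log_2(8a_{(i)}/\xi).
\]
The $i$-th matrices of $F$ and $G_Q$ share a ball, so they are within $\epsilon_i\triangleq20a_{(i)}/\sqrt{N_i}$ of each other. By Lemma~\ref{lem:stable}, $G_Q$ errs on a training example only if $Z\triangleq4\sum_i\epsilon_i\knn_{(i)}$ exceeds $1$ there. By the triangle inequality in $L_q(P_n)$ and $N_i\ge nuS_i/S$,
\[
\|Z\|_{L_q(P_n)}\le80\sum_i\frac{S_i^{3/2}}{\sqrt{N_i}}\le80\sum_iS_i\sqrt{\frac{S}{nu}}=\frac{R}{\sqrt{nu}}.
\]
Markov's inequality and~\eqref{eq:balance} give $\err_{P_n}(G_Q)\le u$. Lemma~\ref{lem:rep} now gives $\err_P(F)\le\frac32u+4u+\zeta$.
\end{proof}

\paragraph{Comparison to the original proof}
Lemma~\ref{lem:rep} replaces the surrogate loss, entropy integral and localization theorem in Section~A.1 of \citet{wei2019improved}. Lemma~\ref{lem:stable} replaces their Section~D and the claims it imports from \citet{wei2019data}. The saving there comes from expanding every layer around the unperturbed network, so that no perturbed Jacobian appears. Indeed, the last sum in~\eqref{eq:kappa} arises in their proof from perturbing Jacobians. We never use it, and Theorem~\ref{thm:nn} holds with it deleted. Finally, the choice $N_i\approx nuS_i/S$ replaces the optimization over weighted margins in their Section~C.

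\section{Generalization for Robust Classification}\label{sec:adv}

Let $\cB(x)$ be a fixed nonempty set of allowed perturbations of $x$. A \emph{robust error} on $(x,y)$ is an error on $(x',y)$ for some $x'\in\cB(x)$. Let $\kadv_{(i)}(x,y)\triangleq\sup_{x'\in\cB(x)}\knn_{(i)}(x',y)$. The following implies Theorem~4.1 of \citet{wei2019improved}.

\begin{theorem}\label{thm:adv}
Theorem~\ref{thm:nn} holds with robust training and test errors, and with $\kadv_{(i)}$ in place of $\knn_{(i)}$.
\end{theorem}

\begin{proof}
The proof of Lemma~\ref{lem:rep} applies to any $\{0,1\}$-valued loss, and so to robust error. Suppose that $F$ makes no robust error on $(x,y)$ and that $\sum_i\epsilon_i\kadv_{(i)}(x,y)\le1/4$. Applying Lemma~\ref{lem:stable} at each $x'\in\cB(x)$ shows that a network whose $i$-th matrix is within $\epsilon_i$ of $W_{(i)}$ for all $i$ makes no robust error on $(x,y)$ either. With these two facts in place of the two lemmas, the proof of Theorem~\ref{thm:nn} is unchanged.
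\end{proof}

\section{Conclusion}

The all-layer margin bounds follow from Occam's razor once each cell of a cover is represented by its worst member. What remains is a deterministic question about which training examples stay correctly classified throughout a cell. The all-layer margin answers it for general layers, and one induction with Taylor's theorem answers it for smooth networks. The method needs covers that are fixed before the sample is drawn, which operator norm covers are. It does not apply as it stands to classes with only empirical covering bounds.

\appendix

\section{The Weighted All-Layer Margin}\label{app:general}

Fix $p\in[1,\infty]$ and weights $\alpha_i\in[0,\infty]$, with the convention $\infty\cdot0=0$. The weighted margin is defined as in~\eqref{eq:margin}, with objective $\|(\alpha_i\|\nu_i\|)_{i=1}^k\|_p$. Define $\tau$ by $1/\tau=1/p+1/2$, so that $\tau=2p/(p+2)$ for finite $p$. The following implies Theorem~A.2 of \citet{wei2019improved}.

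\begin{theorem}
Theorem~\ref{thm:margin} holds for the weighted margin with $C\triangleq\big(\sum_i(\alpha_iC_i)^\tau\big)^{1/\tau}$, whenever this is finite.
\end{theorem}

\begin{proof}
We only need to choose new radii at each level $N$. If $\alpha_iC_i>0$, let $w_i=(\alpha_iC_i/C)^\tau$ and $\epsilon_i=C_i/\sqrt{w_iN}$. Then at most $e^{w_iN}$ balls cover $\cF_i$, and $\alpha_i\epsilon_i=w_i^{1/p}C/\sqrt N$. If $\alpha_iC_i=0$, let $\epsilon_i=2C_i$. Then $\alpha_i\epsilon_i=0$, and one ball covers $\cF_i$, either because $\cF_i$ is a single function or because $e^{1/4}<2$.

Since $\sum_iw_i\le1$, there are at most $e^N$ cells, and $\|(\alpha_i\epsilon_i)_i\|_p\le C/\sqrt N$. By the first part of Claim~\ref{claim:simulate}, a classifier sharing a cell with $F$ errs only where the weighted margin of $F$ is at most $2C/\sqrt N$. These are the two properties of the cells used in the proof of Theorem~\ref{thm:margin}.
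\end{proof}

\section{Proof of the Matrix Covering Lemma}\label{app:cover}

For the Frobenius norm we use the greedy decomposition of \citet{frieze1999quick}. For the $\ell_1$ norm the estimate is Maurey's \citep{pisier1981remarques}, which we obtain by rounding.

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
Let $\epsilon=5b/\sqrt N$. After translating by $A_{(i)}$ or $B_{(i)}$, it suffices to cover each of the following two sets by at most $e^N$ balls of radius $\epsilon$. In both cases we use that a set of $D$ matrices has at most $(D+1)^T$ sums with at most $T$ terms.

\emph{Matrices with $\fronorm{M}\le b/\sqrt d$.} Take maximal $\frac14$-separated subsets of the unit spheres of the input and output spaces. Comparing volumes shows that each has at most $9^d$ points. If $\opnorm{M}>\epsilon$, rounding the top singular vectors of $M$ to these nets gives unit vectors $v,w$ with $v^\top Mw\ge\frac12\opnorm{M}>\epsilon/2$. Hence
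\[
\fronorm{M-\tfrac\epsilon2vw^\top}^2=\fronorm{M}^2-\epsilon\,v^\top Mw+\epsilon^2/4<\fronorm{M}^2-\epsilon^2/4.
\]
Repeat this step on the remainder until its operator norm is at most $\epsilon$. This takes at most $T=4b^2/(d\epsilon^2)=4N/(25d)$ steps. So $M$ is within $\epsilon$ of a sum of at most $T$ matrices $\frac\epsilon2vw^\top$. The number of such sums is at most $(81^d+1)^T\le82^{4N/25}\le e^N$.

\emph{Matrices with $\|M\|_{1,1}\le\beta\triangleq b/\sqrt{\log d}$.} Round each entry toward zero to a multiple of $\eta=\epsilon^2/\beta$, obtaining $M'$. Each entry moves by at most $\eta$ and by at most its own absolute value, so
\[
\opnorm{M-M'}^2\le\fronorm{M-M'}^2\le\eta\beta=\epsilon^2.
\]
The matrix $M'$ is a sum of at most $T=\beta/\eta=N/(25\log d)$ matrices with a single nonzero entry $\pm\eta$. The number of such sums is at most $(2d^2+1)^T\le d^{4T}\le e^N$.
\end{proof}

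\end{document}
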